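# Sampled CVaR Approximation with Many Moment Conditions: A Sharp Threshold and the Limiting Risk Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Xu and Zhang approximate a moment-based distributionally robust problem by relaxing its dual with conditional value at risk (CVaR) and then sampling. We ask how many samples make the resulting program bounded, and what it computes once it is. We take $q$ equality moment conditions, $N$ independent samples from a distribution satisfying them, and a fixed confidence level $\beta<1$, and let $q/N\to\delta>0$. We assume that quadratic forms in the standardized moment functions concentrate, and that their linear combinations have comparable $L^1$ and $L^2$ norms. This covers polynomial moments of any fixed degree in many i.i.d. variables with enough finite moments. Boundedness then has a sharp threshold depending only on $\beta$. In the bounded regime, for light-tailed Lipschitz losses with few decision variables relative to $N$, sampling replaces CVaR by an explicit coherent risk measure depending only on $\beta$ and $\delta$. Under the same two conditions on the moment functions, Wendel's threshold $N=2q$ for a random convex hull to contain the mean in its interior holds without symmetry.

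*Key words:* CVaR approximation; distributionally robust optimization; moment problem; sample average approximation; phase transition

## 1. Introduction

A standard problem in robust decision making is to choose $x$ in a compact set $X\subset\mathbb R^n$ so as to minimize the largest expected loss $E_Qf(x,\xi)$ over all distributions $Q$ with $E_Q\psi(\xi)=0$. Here $\psi$ is a vector of $q$ moment functions. The dual of the inner problem has one constraint for each value of $\xi$. Anderson et al. (2020) relax these to a single CVaR constraint under the true distribution, which is assumed to satisfy the moment conditions. Eliminating a scalar multiplier gives

$$\mathrm{DRCV}(\beta):\qquad \min_{x\in X}\ \inf_{\lambda\in\mathbb R^q}\mathrm{CVaR}_\beta\big(f(x,\xi)-\lambda^T\psi(\xi)\big).$$

They then take an i.i.d. sample $\xi^1,\dots,\xi^N$ and use the formula of Rockafellar and Uryasev (2000). The result is

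$$\mathrm{DRCVSA}(\beta):\qquad \min_{x\in X}V_N(x),$$

$$V_N(x):=\inf_{\lambda,\eta}\ \eta+\frac1{(1-\beta)N}\sum_{j=1}^N\big(f(x,\xi^j)-\lambda^T\psi(\xi^j)-\eta\big)_+ .$$

Their convergence theory keeps the problem fixed as $N$ grows and the decision variables in a compact set. In this scheme, however, $\lambda$ is free and $q$ is often large. The means and covariances of the 95 stocks in their experiments would give $q=4655$. With too few samples, some $\lambda^T\psi$ has negative empirical CVaR, and then $V_N\equiv-\infty$.

We therefore ask how many samples per moment condition are needed at level $\beta$, and how much of the protection of $\mathrm{DRCV}(\beta)$ survives the sampling. We answer both questions when $q/N\to\delta$, under conditions (Q) and (S) on $\psi$ (Section 2) and, for the second question, condition (L) on the loss (Section 4). Symmetry, independent components and approximate normality of $\psi$ are not required.

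### 1.1. A simple example

Let $\xi$ be uniform on $\{-1,1\}^m$, and take the moment functions $\xi_i$ and $\xi_i\xi_k$, $i<k$. Then $\mathrm{DRCVSA}(\beta)$ is bounded exactly when the sample can be reweighted, by factors of at most $1/(1-\beta)$, to make the coordinates unbiased and pairwise independent. The vector $\psi$ is not symmetric, and its $m(m+1)/2$ components are generated by only $m$ random bits. Nevertheless, as $m\to\infty$ the critical sample size is the same as for $q$ independent Gaussian components:

| $\beta$ | 0.5 | 0.75 | 0.9 | $\to1$ |
|---|---|---|---|---|
| critical $N/q$ (rounded) | 2.96 | 2.07 | 2.00001 | 2 |

Thus lowering the level from 1 to 0.9 costs almost nothing in boundedness. Protection is more expensive. Just above the critical sample size, $V_N(x)$ is close to the ordinary expected loss. With $N=30q$, the sampled problem at level 0.95 is asymptotically at least as conservative as the exact problem at level 0.9.

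### 1.2. The minimax limit and related problems

At $\beta=1$ the weights are uncapped, and boundedness means that $0$ lies in the convex hull of the vectors $\psi(\xi^j)$. For symmetric distributions with a density, Wendel (1962) showed that this has probability $\Pr(\mathrm{Bin}(N-1,\frac12)\ge q)$. Wagner and Welzl (2001) proved that the same expression is an upper bound for every distribution with a density.

Without symmetry, Tikhomirov (2023) obtained sharp estimates for i.i.d. subgaussian components. For general distributions, Hayakawa, Lyons and Oberhauser (2023) bound the necessary sample size by about $3q/\alpha$, where $\alpha$ is the half-space depth of the mean. For polynomial moments this gives $Cq$, with $C$ growing exponentially in the degree (Hayakawa, Oberhauser and Lyons 2023). Austrin and Håstad (2011) had found the order $m^2$ in the example above. We obtain the sharp constant 2 for every fixed degree.

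For Gaussian $\psi$ and $\beta<1$, the same event decides whether an empirical CVaR portfolio problem is bounded. Ciliberti et al. (2007) computed that phase boundary by the replica method. The Gaussian case can be treated rigorously with the tools of Amelunxen et al. (2014) and Thrampoulidis et al. (2015). Our contribution is the extension to strongly dependent moment functions, and to losses that depend on them in an arbitrary way.

The universality theorem of Montanari and Saeed (2022) requires the relevant linear combinations to be asymptotically Gaussian, which fails here already for $\xi_1\xi_2$. Particular quadratic models are analyzed by Wen et al. (2025), who introduce a conditional form of Gaussian equivalence, and by Koehler and Sohn (2026). Yaakoubi et al. (2026) describe a fitted score as a non-Gaussian mean part plus independent Gaussian noise, under concentration assumptions on the data.

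Our proof uses the leave-one-out method of El Karoui (2018). Its main new step is a martingale argument that derives such a description from concentration of quadratic forms alone.

### 1.3. Plan of the paper

Section 2 gives the assumptions and introduces the limiting risk measure. Section 3 treats boundedness, and Section 4 treats optimal values and solutions. Section 5 shows what happens when the assumptions are removed. All proofs are in the appendix.

## 2. Mathematical foundations and the limiting risk measure

Limits are taken as $N\to\infty$ with $q/N\to\delta\in(0,\infty)$. The distribution of $\xi$, the functions $\psi$ and $f$, and the set $X$ may all depend on $N$. The level $\beta\in(0,1)$ is fixed, and $b:=1/(1-\beta)$. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable or the operator norm of a matrix.

By linear programming duality,

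$$V_N(x)=\max\Big\{\frac1N\sum_jp_jf(x,\xi^j):\ 0\le p_j\le b,\ \frac1N\sum_jp_j=1,\ \sum_jp_j\psi(\xi^j)=0\Big\}.\tag{1}$$

So $\mathrm{DRCVSA}(\beta)$ is bounded exactly when these constraints are feasible, whatever $f$ may be.

We assume that the moment functions are square integrable. Only their linear span matters, so we discard redundant ones and normalize to $E\psi=0$ and $E\psi\psi^T=I_q$. Our two conditions are as follows.

**(Q)** $\ \sup_{A=A^T,\ \|A\|\le1}E|\psi^TA\psi-\operatorname{tr}A|=o(q)$.

**(S)** There is $c_0>0$, independent of $N$, with $E|\theta^T\psi|\ge c_0|\theta|$ for all $\theta$.

Condition (Q) is the usual sufficient condition for the Marchenko–Pastur law (Bai and Zhou 2008, Yaskov 2016). Condition (S) excludes moment conditions that are carried by very rare events.

Let $G$ be a standard normal variable independent of $\xi$, with distribution function $\Phi$, and put $T(s):=E(G-s)_+$.

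**Definition 1.** A weight $p=p(\xi,G)$ is *admissible* if

$$0\le p\le b,\qquad Ep=1,\qquad E[pG]\ge\sqrt\delta\,\|p\|.\tag{2}$$

When admissible weights exist, we define, for integrable $Z=Z(\xi)$,

$$R_{\beta,\delta}(Z):=\max\{E[pZ]:p\text{ admissible}\}.$$

Without its last constraint, (2) gives the dual representation of $\mathrm{CVaR}_\beta$. The admissible set is convex and weakly compact in $L^2$, and it is preserved by conditioning on $(Z,G)$. Hence $R_{\beta,\delta}$ is a law-invariant coherent risk measure.

**Proposition 1.** *(i) There is a unique pair $u<v$ such that*

$$(1-\beta)u+T(v)=0,\qquad T(u)-T(v)=(1-\beta)(v-u).$$

*Admissible weights exist if and only if $\delta\le\delta^*(\beta):=\Phi(v)-\Phi(u)$. Moreover $\delta^*(\beta)$ increases to $1/2$ as $\beta\to1$.*

*(ii) If $\delta\le\delta^*(\beta)$, then $EZ\le R_{\beta,\delta}(Z)\le\mathrm{CVaR}_\beta(Z)$ and*

$$R_{\beta,\delta}(Z)\le EZ+\Big(\frac{1-\delta/\delta^*(\beta)}{1-\beta}\operatorname{Var}Z\Big)^{1/2}.$$

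*(iii) Let $\delta\le\delta^*(\beta)$ and $1-\beta=(1-\beta_1)(1-\beta_2)$ with $\beta_1,\beta_2\in(0,1)$. Then $R_{\beta,\delta}\ge\mathrm{CVaR}_{\beta_1}$ for all integrable distributions if and only if $\delta\le(1-\beta_1)\delta^*(\beta_2)$.*

Part (ii) shows that the risk measure collapses to the expectation at the threshold. Part (iii) identifies the highest confidence level that it always guarantees.

## 3. Boundedness of the sampled problem

**Theorem 1.** *Assume (Q), and fix $\beta\in(0,1)$.*

*(i) If $\delta>\delta^*(\beta)$, then $\mathrm{DRCVSA}(\beta)$ is unbounded with probability tending to 1.*

*(ii) If $\delta<\delta^*(\beta)$ and (S) also holds, then it is bounded with probability tending to 1.*

The table in Section 1.1 lists values of $1/\delta^*(\beta)$. Letting the confidence level approach 1 gives the following extension of Wendel's threshold.

**Corollary 1.** *Assume (Q) and (S). The probability that $0$ is an interior point of $\operatorname{conv}\{\psi(\xi^1),\dots,\psi(\xi^N)\}$ tends to 1 if $\delta<1/2$, and to 0 if $\delta>1/2$.*

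## 4. Optimal values and optimal solutions

For the objective we use uniform versions of the tail and Lipschitz conditions that are customary in sample average approximation.

**(L)** There is a constant $C_0$, independent of $N$, with $E\exp(|f(x,\xi)|/C_0)\le C_0$ for all $x\in X$. Moreover $|f(x,\xi)-f(x',\xi)|\le L(\xi)|x-x'|$, where $n\log(2+\operatorname{diam}(X)\,EL)=o(N)$.

**Theorem 2.** *Assume (Q), (S) and (L). Fix $\beta\in(0,1)$, let $\delta<\delta^*(\beta)$, and put*

$$V(x):=\inf_{\lambda\in\mathbb R^q}R_{\beta,\delta}\big(f(x,\xi)-\lambda^T\psi(\xi)\big).$$

*Then $\sup_{x\in X}|V_N(x)-V(x)|\to0$ in probability. Consequently, optimal solutions $x_N$ of $\mathrm{DRCVSA}(\beta)$ satisfy $V(x_N)-\min_XV\to0$ in probability.*

Thus the sampled problem is asymptotically $\mathrm{DRCV}(\beta)$ with $R_{\beta,\delta}$ in place of CVaR. The whole effect of sampling is the single cone constraint in (2). The function $V$ retains the true joint distribution of $f$ and $\psi$, and no regularity in $\xi$ or convexity in $x$ is needed. By Proposition 1, $V$ lies between the objectives of $\mathrm{DRCV}(\beta_1)$ and $\mathrm{DRCV}(\beta)$ whenever $\delta\le(1-\beta_1)\delta^*(\beta_2)$.

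### 4.1. Application to polynomial and log-concave moments

**Proposition 2.** *Conditions (Q) and (S) hold in each of the following cases.*

*(i) The degree $k$ is fixed, and $\xi$ has $m\to\infty$ i.i.d. coordinates from a fixed nondegenerate distribution with finite moment of order $4k$. The moment functions span the centered polynomials of degree at most $k$.*

*(ii) The vector $\psi$ has a log-concave density.*

Condition (Q) for the multilinear part in (i) goes back to Bryson et al. (2021).

Two consequences hold for every $\epsilon>0$, with probability tending to 1. First, $(2+\epsilon)\binom mk$ uniform random points of the discrete cube support an unbiased $k$-wise independent distribution. Second, $(2+\epsilon)q$ uniform random points of any convex body in $\mathbb R^q$ contain its centroid in their convex hull.

## 5. Examples on the role of the assumptions

**Example 1: (Q) cannot be dropped.** Take $\beta=0.1$ and $\delta=0.04$. Since $\|p\|\ge1$ in (2), we have $\delta^*(\beta)\le\mathrm{CVaR}_\beta(G)^2<0.039$. Let $\psi$ be proportional to a standard Gaussian vector times an independent factor, equal to 1 with probability 0.09 and to $t_N>0$ otherwise, where $t_N\to0$. Condition (S) holds.

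With probability tending to 1, between $2.1q$ and $0.1N$ samples have factor 1. By Wendel's theorem their convex hull contains a neighborhood of the origin. If $t_N\to0$ fast enough, it contains minus the sum of the other samples. Giving those other samples weight 1 and normalizing shows that (1) is feasible, although $\delta>\delta^*(\beta)$.

**Example 2: (S) cannot be dropped.** Replace one coordinate of a standard Gaussian vector by the standardized indicator of an independent event of probability $N^{-2}$. Condition (Q) still holds. With probability tending to 1 this coordinate is negative in every sample, so (1) is infeasible for every $\delta$.

**Example 3: Theorem 2 fails at $\beta=1$.** Let $\psi=0$ with probability $q^{-1/2}$, and let it be a suitably scaled Gaussian vector otherwise. Let $f$ be the indicator of $\{\psi=0\}$, and take $\delta<1/2$. Conditions (Q), (S) and (L) hold.

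With uncapped weights, $V_N=1$ with probability tending to 1. However, (2) implies $\sqrt\delta\|p\|\le K+\|p\|\,\|(G-K)_+\|$ for every $K$, which bounds $\|p\|$ even without the cap. Hence $V=O(q^{-1/4})$.

## 6. Conclusion

Under conditions (Q), (S) and (L), two numbers govern the effect of sampling on the CVaR approximation of a large moment problem: the confidence level and the number of samples per moment condition. They determine whether the program is bounded and which risk measure it minimizes. Example 3 gives a further reason to keep the confidence level below 1, since at level 1 a vanishing fraction of the sample can determine the optimal value.

We have not treated inequality moment conditions, the critical case $\delta=\delta^*(\beta)$, or rates of convergence.

## 7. Appendix

**Proof of Proposition 1.** Part (i). The function $u(v)=-bT(v)$ is increasing, and $u(v)<v$ because $T(v)>\max(0,-v)$. The ratio $(T(u)-T(v))/(v-u)$ is the average of $1-\Phi$ over $[u(v),v]$. It decreases strictly from 1 to 0, which gives existence and uniqueness.

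Put $h=\min\{(G-u)_+,v-u\}$. Then $G-h\le u+(G-v)_+$, with equality when $G\ge u$. Since $bT(v)=-u$, every $0\le p\le b$ satisfies

$$E[pG]\le E[ph]+u(Ep-1).\tag{3}$$

Equality holds for $p^*=bh/(v-u)$, which has mean 1. Hence $Eh^2=E[hG]$, and Gaussian integration by parts gives $E[hG]=\delta^*(\beta)$. By (3) and the Cauchy–Schwarz inequality,

$$\sqrt{\delta^*(\beta)}=\max\{E[pG]/\|p\|:\ 0\le p\le b,\ Ep=1\},\tag{4}$$

and $p^*$ attains the maximum. This expression increases with $b$ and is at most $\|G_+\|=1/\sqrt2$. Normalized truncations of $G_+$ give the limit.

Part (ii). The first two inequalities hold because $p^*$ is admissible and because (2) restricts the dual set of CVaR. For admissible $p$, (3) gives $E[ph]\ge\sqrt\delta\|p\|$. So the squared distance from $p$ to the line spanned by $h$ is at most

$$\|p\|^2(1-\delta/\delta^*)\le b(1-\delta/\delta^*).$$

Since $h$ is orthogonal to $Z-EZ$, the last inequality follows.

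Part (iii). Let $w(\xi)$ be an optimal dual weight for $\mathrm{CVaR}_{\beta_1}(Z)$, so that $\|w\|^2\le1/(1-\beta_1)$. Multiply it by the weight $p^*$ for level $\beta_2$. By (4), the product is admissible when $\delta\le(1-\beta_1)\delta^*(\beta_2)$.

Conversely, let $Z$ be an indicator with mean $1-\beta_1$. If $R_{\beta,\delta}(Z)\ge1$, some admissible weight has the form $Zp'(G)/(1-\beta_1)$, where $Ep'=1$ and $0\le p'\le1/(1-\beta_2)$. Applying (4) to $p'$ gives the required bound on $\delta$. ∎

**Preparation for Theorems 1 and 2.** Put $\varphi=(1,\psi)$, $\varphi_j=\varphi(\xi^j)$, $d=q+1$ and $e=E\varphi$. The equality constraints in (1) read $N^{-1}\sum_jp_j\varphi_j=e$. We have $E\varphi\varphi^T=I$, and (Q) passes to $\varphi$. So does (S), with constant $c_1=c_0/3$, since

$$E|t+\theta^T\psi|\ge\max(|t|,\,c_0|\theta|-|t|).$$

Constants $C$ may depend on fixed parameters, but not on $N$.

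We use standard inequalities from Boucheron et al. (2013). The Efron–Stein inequality says that $\operatorname{Var}Z\le\sum_jE(Z-Z_j)^2$ when $Z_j$ does not depend on the $j$th independent variable. Symmetrization and contraction give, for at most $N$ i.i.d. vectors $\zeta_j$ and $K\ge0$,

$$E\sup_{|\theta|\le1}\frac1N\sum_j(|\theta^T\zeta_j|-K)_+\le\sup_{|\theta|\le1}E(|\theta^T\zeta|-K)_++2\big(E|\zeta|^2/N\big)^{1/2}.\tag{5}$$

Let $\tilde\varphi=\varphi\,\mathbf 1\{|\varphi|^2\le2d\}$. By (Q),

$$E|\varphi-\tilde\varphi|^2\le2E\big||\varphi|^2-d\big|=o(d),\qquad \Pr(\varphi\ne\tilde\varphi)\to0.$$

The Cauchy–Schwarz inequality and (5) therefore give

$$\sup_{|\theta|\le1}E|\theta^T(\varphi-\tilde\varphi)|\to0,\qquad E\sup_{|\theta|\le1}\frac1N\sum_j|\theta^T(\varphi_j-\tilde\varphi_j)|\to0.\tag{6}$$

The truncated vector satisfies $E\tilde\varphi\tilde\varphi^T\preceq I$. For some positive $\varrho\to0$, it also satisfies $E|\tilde\varphi^TA\tilde\varphi-\operatorname{tr}A|\le\varrho d\|A\|$ for all symmetric $A$. Finally, in the Frobenius norm and for any set $J$ of indices,

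$$E\Big\|\sum_{j\in J}\tilde\varphi_j\tilde\varphi_j^T\Big\|_F^2\le4Nd^2+N^2d\le CN^3.\tag{7}$$

**Lemma 1.** *Assume (Q). Let $a_1,a_2,\dots$ be finitely many random vectors, jointly independent of $\tilde\varphi$. If $A=\sum_ia_ia_i^T$ satisfies $E\|A\|_F^2\le C/N$, then*

$$E|\tilde\varphi^TA\tilde\varphi-\operatorname{tr}A|\to0,\qquad E\max_i(a_i^T\tilde\varphi)^2\to0.$$

*Proof.* Split a deterministic symmetric matrix $B$ according to whether its eigenvalues exceed $s$ in modulus. The large part has nuclear norm at most $\|B\|_F^2/s$. Taking $s=\|B\|_F/\sqrt{\varrho d}$ gives

$$E|\tilde\varphi^TB\tilde\varphi-\operatorname{tr}B|\le\varrho ds+2\|B\|_F^2/s=3\sqrt{\varrho d}\,\|B\|_F.$$

Conditioning on $A$ proves the first claim.

For the second, take $B=\sum_i\epsilon_ia_ia_i^T$ with independent random signs. Then $\|B\|_F\le\|A\|_F$ and $|a_i|^2\le\|A\|_F$. Since $E_\epsilon|\sum_i\epsilon_iz_i|\ge\max_i|z_i|$, we get

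$$E\max_i(a_i^T\tilde\varphi)^2\le(1+3\sqrt{\varrho d})\,E\|A\|_F\to0.\qquad∎$$

**Lemma 2.** *Assume (Q). For $0<t\le1$ let*

$$U(t)=\max_{|J|\le tN}\ \sup_{|\theta|\le1}\frac1N\sum_{j\in J}|\theta^T\varphi_j|.$$

*Then $\limsup_NEU(t)\le Ct^{1/3}$, with $C$ independent of $t$.*

*Proof.* By (6) we may replace $\varphi$ by $\tilde\varphi$. Choose $z\in\{0,\pm1\}^N$, with at most $tN$ nonzero entries, such that $U(t)=|N^{-1}\sum_jz_j\varphi_j|$. Put $y_J=N^{-1}\sum_{j\in J}z_j\varphi_j$, so that $|y_J|\le U(t)$. Averaging over all subsets $J$ gives

$$U(t)^2\le Ct+4\operatorname{Ave}_J\,y_J^Ty_{J^c}.$$

Let $K=t^{-1/3}$. Let $\Pi_J$ project onto the eigenvectors of $N^{-1}\sum_{j\in J}\varphi_j\varphi_j^T$ with eigenvalues above $K$. The Cauchy–Schwarz inequality gives $|(I-\Pi_J)y_J|\le\sqrt{tK}$. Also $|\Pi_Jy_{J^c}|\le tK+B_J$, where

$$B_J=\sup_{|\theta|\le1}\frac1N\sum_{j\notin J}(|\theta^T\Pi_J\varphi_j|-K)_+.$$

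By (7), $E\operatorname{rank}\Pi_J\le CN/K^2$. Applying (5) conditionally on the samples in $J$ gives $EB_J\le C/K$. Thus

$$U(t)^2\le Ct+4U(t)\big(\sqrt{tK}+tK+\operatorname{Ave}_JB_J\big).$$

Solving for $U(t)$ and taking expectations proves the lemma. ∎

The main step concerns a penalized problem. Fix $0\le a<a'$, $\gamma>0$ and $K>0$. For $g=g(\xi)$ with $|g|\le K$, write $g_j=g(\xi^j)$ and define

$$M_N(g)=\max_{p\in[a,a']^N}\ \frac1N\sum_jp_jg_j-\frac1{2\gamma}\Big|\frac1N\sum_jp_j\varphi_j-e\Big|^2,$$

$$M(g)=\sup_{a\le p(\xi,G)\le a'}\ E[pg]-\frac{\Delta(p)^2}{2\gamma},$$

where $\Delta(p)^2=|E[p\varphi]-e|^2+\big(\sqrt\delta\|p\|-E[pG]\big)_+^2$.

**Lemma 3.** *Assume (Q). If $\mathcal G_N$ is a deterministic family of $e^{o(N)}$ functions bounded by $K$, then $\max_{g\in\mathcal G_N}|M_N(g)-M(g)|\to0$ in probability.*

*Proof.* There are six steps. The first five treat an arbitrary sequence of single functions $g$. Replacing $\varphi$ by $\tilde\varphi$, with $e$ unchanged, alters $M_N$ and $M$ by $o_P(1)$, by (6) and Lemma 2. We make this replacement in Steps 1–5.

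For fixed small $\varsigma>0$ let

$$\ell(z)=az+(a'-a)\varsigma\log(1+e^{z/\varsigma}),$$

$$F(\lambda)=\sum_j\ell(g_j-\lambda^T\varphi_j)+Ne^T\lambda+\frac{N\gamma}2|\lambda|^2.$$

Then $0\le\ell(z)-\max(az,a'z)\le a'\varsigma$, so minimax duality gives

$$|N^{-1}\min F-M_N(g)|\le a'\varsigma.\tag{8}$$

Also $a<\ell'<a'$, $0<\ell''\le C$ and $|\ell'''|+|\ell''''|\le C\ell''$.

Let $\hat\lambda$ minimize $F$, and put $r_j=g_j-\hat\lambda^T\varphi_j$ and $p_j=\ell'(r_j)$. The optimality condition is

$$\gamma\hat\lambda=\frac1N\sum_jp_j\varphi_j-e.\tag{9}$$

From $F(\hat\lambda)\le F(0)$ and $\ell(z)\ge az$ we get

$$|\hat\lambda|\le C\Big(1+\Big|\frac1N\sum_j\varphi_j\Big|\Big).\tag{10}$$

The right side is bounded in $L^2$. The same estimate holds for the modified objectives used below.

*Step 1. Removing one sample.* Let $F_j$ omit the $j$th term of $F$. Let $\lambda^j$ be its minimizer, and put $H_j=\nabla^2F_j(\lambda^j)\succeq\gamma NI$. Both are independent of $\xi^j$. Set

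$$u_j=H_j^{-1}\varphi_j,\qquad \eta_j=\max_{i\ne j}|\varphi_i^Tu_j|\le C.$$

By (7), Lemma 1 applies to the vectors $H_j^{-1}\varphi_i$, $i\ne j$. Hence $E\eta_j^2\to0$.

Since $\nabla F_j(\hat\lambda)=p_j\varphi_j$, strong convexity gives $|\hat\lambda-\lambda^j|\le C/\sqrt N$. The same bound holds for $p_ju_j$. As in Bach (2010), the Lipschitz continuity of $\log\ell''$ implies

$$e^{-Cs}H_j\preceq\nabla^2F_j(\lambda^j+y)\preceq e^{Cs}H_j,\qquad s=\max_{i\ne j}|\varphi_i^Ty|.\tag{11}$$

Write $|y|_j=(y^TH_jy)^{1/2}$. Then $|u_j|_j\le C$, and $|\varphi_i^Ty|\le C|y|_j$ for all $i$.

Integrating (11) shows that $\nabla F_j(\lambda^j+p_ju_j)-p_j\varphi_j$ has dual norm at most $C\eta_j$. On the segment from $\lambda^j+p_ju_j$ to $\hat\lambda$, (11) bounds the Hessian below by $H_j/C$. Therefore

$$|\hat\lambda-\lambda^j-p_ju_j|_j\le C\eta_j.\tag{12}$$

In particular, (11) holds at $\hat\lambda$ with $s\le C\eta_j$.

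*Step 2. Concentration.* For deterministic $\kappa\in[0,\delta/\gamma]$ put $\chi_\kappa=\kappa\ell''/(1+\kappa\ell'')$. Then $0\le\chi_\kappa\le1$ and $|\chi_\kappa'|+|\chi_\kappa''|\le C\ell''$. We claim that each of

$$N^{-1}\min F,\qquad |\hat\lambda|^2,\qquad N^{-1}\sum_j\chi_\kappa(r_j)$$

differs from its mean by $o(1)$ in $L^1$.

Let $\Gamma(\lambda)$ be either $N|\lambda|^2/2$ or $\sum_j\chi_\kappa(g_j-\lambda^T\varphi_j)$, and put $\mu(s)=N^{-1}\min(F+s\Gamma)$. For small $|s|$ the Hessian of $F+s\Gamma$ is at least $\frac12\nabla^2F$.

Removing the $j$th sample changes $N\mu(s)$ by an amount lying between the values of the removed term at the two minimizers. These minimizers are within $C/\sqrt N$ of each other. So the change is at most $C(1+|\varphi_j^T\lambda_s^j|)$ in modulus, where $\lambda_s^j$ is the minimizer without that sample. Independence, (10) and the Efron–Stein inequality give $\operatorname{Var}\mu(s)\le C/N$.

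Next, $\mu'(0)=\Gamma(\hat\lambda)/N$ and, at the minimizer of $F+s\Gamma$,

$$-\mu''(s)=N^{-1}\nabla\Gamma^T\big(\nabla^2(F+s\Gamma)\big)^{-1}\nabla\Gamma.$$

For the first choice of $\Gamma$ this is at most $C$ times the square of the right side of (10). For the second, the Cauchy–Schwarz inequality bounds it by $2\sup(\chi_\kappa')^2/\ell''\le C$. Comparing $\mu'(0)$ with a difference quotient gives

$$E|\mu'(0)-E\mu'(0)|\le C\big(s+1/(s\sqrt N)\big).$$

Taking $s=N^{-1/4}$ proves the claim.

*Step 3. The effect of a sample on its own residual.* Let $H=\nabla^2F(\hat\lambda)$ and $\hat\kappa=\operatorname{tr}H^{-1}$. By (Q), $\varphi_j^TH_j^{-1}\varphi_j-\operatorname{tr}H_j^{-1}\to0$ in $L^1$. Adding one sample's term to a Hessian changes the trace of the inverse by at most $1/(\gamma N)$. Together with (11) at $\hat\lambda$, this shows that both $\varphi_j^TH_j^{-1}\varphi_j$ and $\varphi_j^T(\nabla^2F_j(\hat\lambda))^{-1}\varphi_j$ equal $\hat\kappa+o(1)$ in $L^1$.

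Expand $d=\operatorname{tr}(H^{-1}H)$ and apply the Sherman–Morrison formula to each term. This gives

$$\delta=\gamma\hat\kappa+\frac1N\sum_j\chi_{\hat\kappa}(r_j)+o_P(1).$$

Define the deterministic number $\kappa$ by

$$\delta=\gamma\kappa+E\chi_\kappa(r_1).\tag{13}$$

It lies in $[1/C,\delta/\gamma]$. The map $s\mapsto\gamma s+N^{-1}\sum_j\chi_s(r_j)$ has slope at least $\gamma$, so Step 2 implies $\hat\kappa-\kappa\to0$ in probability. Now (12) yields

$$r_1+\kappa\ell'(r_1)=g_1-\varphi_1^T\lambda^1+o_P(1).\tag{14}$$

*Step 4. Gaussian fluctuations.* Put $\bar\lambda=E\hat\lambda$ and $\sigma^2=E|\hat\lambda-\bar\lambda|^2$. Passing to subsequences, we may assume that $\sigma$ converges. Let $E_j$ denote expectation given $\xi^1,\dots,\xi^j$, and set

$$Y_j=(E_j-E_{j-1})(p_ju_j).$$

Since $(E_j-E_{j-1})\lambda^j=0$, orthogonality of martingale differences and (12) give

$$E\Big|\hat\lambda-\bar\lambda-\sum_jY_j\Big|^2\le CE\eta_1^2\to0.\tag{15}$$

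We have $|Y_j|\le C/\sqrt N$. If $y$ depends only on the first $j-1$ samples, then

$$E_{j-1}(y^TY_j)^2\le C\,E_{j-1}(y^TH_j^{-1}\varphi_j)^2\le C|y|^2/N^2.\tag{16}$$

Let $A=\sum_jY_jY_j^T$. Taking $y=Y_i$, $i<j$, in (16) shows that $E\|A\|_F^2\le C/N$. Taking $y=\sum_{i<j}Y_i$ shows that $\operatorname{tr}A-|\sum_jY_j|^2\to0$ in $L^2$. Taking $y=\bar\lambda$ shows that $\bar\lambda^T\sum_jY_j\to0$ in $L^2$. With (15) and Step 2, it follows that

$$\operatorname{tr}A=|\hat\lambda|^2-|\bar\lambda|^2+o_P(1)=\sigma^2+o_P(1).$$

Take a fresh sample $\xi^0$ and put $Z_j=\varphi_0^TY_j$. By Lemma 1,

$$E\max_jZ_j^2\to0,\qquad \sum_jZ_j^2-\sigma^2\to0\ \text{ in probability}.\tag{17}$$

Given $\xi^0$, the $Z_j$ are martingale differences. By Markov's inequality, the conditional versions of (17) hold uniformly over sets of values of $\xi^0$ whose probability tends to 1.

McLeish (1974, Theorem 2.3) shows that the sum of a martingale difference array satisfying (17), with $\lim\sigma>0$, is asymptotically $N(0,\sigma^2)$. We apply this along any sequence of values from those sets. If $\sigma\to0$, the same conclusion follows directly from (15).

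By (15), and because $E(\varphi_0^T(\hat\lambda-\lambda^1))^2\le C/N$, we may replace $\sum_jZ_j$ by $\varphi_0^T(\lambda^1-\bar\lambda)$. The pairs $(\xi^0,\lambda^1)$ and $(\xi^1,\lambda^1)$ have the same distribution. Hence the bounded Lipschitz distance between $N(0,\sigma^2)$ and the conditional distribution of $\varphi_1^T(\lambda^1-\bar\lambda)$ given $\xi^1$ tends to zero in probability.

*Step 5. Identifying the value.* Define $r=r(\xi,G)$ and $p=p(\xi,G)$ by

$$r+\kappa\ell'(r)=g-\bar\lambda^T\varphi+\sigma G,\qquad p=\ell'(r).\tag{18}$$

The map $r\mapsto r+\kappa\ell'(r)$ has a 1-Lipschitz inverse, and $r_1$ and $r$ are bounded in $L^2$. Identify $\xi$ with $\xi^1$. By (14) and Step 4, the conditional expectations given $\xi$ of a Lipschitz function of $r_1$ and of $r$ differ by $o(1)$ in $L^1$. This applies to $\ell$, $\ell'$, $\chi_\kappa$ and $z\ell'(z)$. For the bounded function $\ell'$ the difference is also $o(1)$ in $L^2$.

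Take expectations in (9). Since $|E[w\varphi]|\le\|w\|$ for every $w$, we obtain, in Euclidean norm,

$$\gamma\bar\lambda=E[p\varphi]-e+o(1).\tag{19}$$

Multiplying (9) by $\hat\lambda$ before taking expectations gives

$$\gamma(|\bar\lambda|^2+\sigma^2)=E[p(g-r)]-e^T\bar\lambda+o(1).\tag{20}$$

Put $D=\gamma\sigma+E[pG]$. Equations (18)–(20) give $\sigma D=\kappa\|p\|^2+o(1)$. Gaussian integration by parts gives $\kappa E[pG]=\sigma E\chi_\kappa(r)$, so (13) yields $\kappa D=\delta\sigma+o(1)$. All these quantities are bounded, and $\kappa\ge1/C$. Therefore

$$\kappa\|p\|=\sqrt\delta\,\sigma+o(1),\qquad \gamma\sigma=\sqrt\delta\|p\|-E[pG]+o(1).\tag{21}$$

Let $S=e^T\bar\lambda+\frac\gamma2(|\bar\lambda|^2+\sigma^2)$. By Step 2,

$$N^{-1}\min F=E\ell(r)+S+o_P(1).$$

We compare this with $M(g)$. By (19) and (21), $\Delta(p)^2=\gamma^2(|\bar\lambda|^2+\sigma^2)+o(1)$. Using (20), and then $\ell(r)-r\ell'(r)\le\ell(0)\le a'\varsigma$, we get

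$$M(g)\ge E[pr]+S+o(1)\ge E\ell(r)+S-a'\varsigma+o(1).$$

For the reverse inequality take any $p'$ with values in $[a,a']$. Completing squares and using (21), we have, uniformly in $p'$,

$$\begin{aligned}E[p'g]-\frac{\Delta(p')^2}{2\gamma}&\le E[p'(g-\bar\lambda^T\varphi+\sigma G)]-\sigma\sqrt\delta\|p'\|+S\\&\le E[p'(g-\bar\lambda^T\varphi+\sigma G-\kappa p)]+S+o(1)\\&=E[p'r]+S+o(1)\ \le\ E\ell(r)+S+o(1).\end{aligned}$$

Since $\varsigma$ is arbitrary, (8) shows that $M_N(g)-M(g)\to0$ in probability.

*Step 6. Uniformity.* We return to the untruncated vectors. Fix $0<\omega<1/4$. The sequence $g$ above was arbitrary, so

$$\sup_{|g|\le K}\Pr(|M_N(g)-M(g)|>\omega)\to0.$$

By Lemma 2, for large $K_1$ and all small $t$, the event $\Omega=\{U(1)\le K_1,\ U(t)\le t^{1/4}\}$ eventually has probability at least $1-\omega$. If two samples in $\Omega$ differ in at most $tN$ places, their values of $M_N(g)$ differ by at most $C(1+K_1)t^{1/4}$. Choose $t$ to make this at most $\omega$.

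For large $N$, each event $\Omega\cap\{|M_N(g)-M(g)|\le\omega\}$ has probability at least $1/2$. Under a product measure, the probability of lying at Hamming distance more than $tN$ from such an event is at most $2e^{-t^2N/2}$. Hence

$$\Pr\big(\Omega\cap\{|M_N(g)-M(g)|>2\omega\}\big)\le2e^{-t^2N/2}.$$

A union bound over $\mathcal G_N$ completes the proof. ∎

The last lemma allows a small error in the moment conditions to be corrected exactly.

**Lemma 4.** *Assume (Q), (S) and $\delta<1/2$. For each $\omega>0$ there is $c>0$ such that, with probability at least $1-\omega-o(1)$, the set $\{N^{-1}\sum_jw_j\varphi_j:\max_j|w_j|\le1\}$ contains the ball of radius $c$ about the origin.*

*Proof.* We must bound the support function $N^{-1}\sum_j|\theta^T\varphi_j|$ from below on the unit sphere. Split the sample into two halves, of sizes $N_1$ and $N_2$.

Under (Q), the empirical spectral distribution of $N_1^{-1}\sum_{j\le N_1}\varphi_j\varphi_j^T$ converges to the Marchenko–Pastur law with ratio $2\delta<1$ (Yaskov 2016). That law is supported away from zero. So, for some $c_2>0$, the matrix $N^{-1}\sum_{j\le N_1}\varphi_j\varphi_j^T$ has $o_P(N)$ eigenvalues below $c_2$.

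Delete a set $J$ of at most $tN$ terms from this matrix, and let $W_J$ be the span of the eigenvectors that then have eigenvalues below $c_2$. By interlacing, with probability tending to 1, $\dim W_J\le2tN$ for all such $J$.

Put $|\theta|_*=N_2^{-1}\sum_{j>N_1}|\theta^T\varphi_j|$. By Lemma 2 there is $K\ge1$ such that, for large $N$, $|\theta|_*\le K|\theta|$ for all $\theta$ with probability at least $1-\omega$. Let $s=c_1/(8K)$, and take $s$-nets of the unit spheres of all the $W_J$. They depend only on the first half of the sample, and contain at most $(3/t)^{tN}(3/s)^{2tN}$ points in total.

For a fixed unit vector $\theta$, the variables $|\theta^T\varphi_j|$ are nonnegative, with mean at least $c_1$ and second moment 1. The lower-tail inequality for nonnegative variables gives

$$\Pr(|\theta|_*\le c_1/2)\le\exp(-c_1^2N_2/8).$$

For small fixed $t$, all net points therefore satisfy $|\theta|_*>c_1/2$ with probability tending to 1.

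Now suppose that a unit vector satisfies $N^{-1}\sum_{j\le N_1}|\theta^T\varphi_j|\le ts\sqrt{c_2}$. The set $J=\{j\le N_1:|\theta^T\varphi_j|>s\sqrt{c_2}\}$ has at most $tN$ elements. After it is deleted, the quadratic form at $\theta$ is at most $s^2c_2$. So $\theta$ is within $s$ of $W_J$, and within $3s$ of a net point. Thus

$$|\theta|_*\ge c_1/2-3sK=c_1/8.$$

In every case one of the two halves supplies a fixed positive lower bound. ∎

**Proof of Theorem 1.** Part (i). By (3), every $0\le p\le b$ satisfies

$$\sqrt\delta\|p\|-E[pG]\ge(\sqrt\delta-\sqrt{\delta^*})Ep-|u|\,|Ep-1|.$$

Since $|Ep-1|\le\Delta(p)$, this bounds $\Delta(p)$ below by a positive constant independent of $N$. Apply Lemma 3 with $g=0$ and $[a,a']=[0,b]$. It shows that $M_N(0)<0$ with probability tending to 1, and then (1) is infeasible.

Part (ii). We prove a stronger statement, which is also needed for Theorem 2. Let $\mathcal G_N$ be as in Lemma 3. Let $v_N(g)$ be the value of (1) for the loss $g$, and put

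$$v(g)=\max\{E[pg]:\ p\text{ admissible},\ E[p\psi]=0\}.$$

We claim that

$$\max_{g\in\mathcal G_N}|v_N(g)-v(g)|\to0\quad\text{in probability}.\tag{22}$$

Since $\delta<\delta^*$, we may mix $p^*$ with a small multiple of the constant weight 1. This gives a weight $\bar p=\bar p(G)$ and a constant $s>0$, independent of $N$, with

$$s\le\bar p\le b-s,\qquad E[\bar p\varphi]=e,\qquad E[\bar pG]\ge\sqrt\delta\|\bar p\|+s.$$

Fix $\omega\in(0,1)$. The constants $C$ below do not depend on $\omega$ or $\gamma$.

For the lower bound, let $p$ attain $v(g)$. The weight $(1-\omega)p+\omega\bar p$ has $\Delta=0$ and takes values in $[a,a']=[\omega s,b-\omega s]$. For this interval, $M(g)\ge v(g)-C\omega$. By Lemma 3, with probability tending to 1, every $g\in\mathcal G_N$ has weights $p_j\in[a,a']$ such that

$$\frac1N\sum_jp_jg_j\ge v(g)-C\omega,\qquad \Big|\frac1N\sum_jp_j\varphi_j-e\Big|\le C\sqrt\gamma.$$

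Choose $\gamma$ small enough. By Lemma 4, with probability at least $1-\omega-o(1)$, the residual can be removed by changing each weight by at most $\omega s/2$. The new weights are strictly positive and feasible for (1), and $v_N(g)\ge v(g)-C\omega$.

For the upper bound take $[a,a']=[0,b]$. Then $v_N(g)\le M_N(g)=M(g)+o_P(1)$, uniformly on $\mathcal G_N$. Let $p$ come within $\omega$ of attaining $M(g)$. Since $M(g)\ge v(g)\ge-K$, we have $\Delta(p)\le C\sqrt\gamma$.

By (S), the set $\{E[w(\xi)\varphi]:|w|\le1\}$ contains the ball of radius $c_1$. So there is $w=w(\xi)$ with $|w|\le C\sqrt\gamma$ such that

$$p'=(1-\omega)p+\omega\bar p+w$$

satisfies $E[p'\varphi]=e$. For small $\gamma$, the margin $\omega s$ absorbs the errors in both the box constraint and the cone constraint. Thus $p'$ is admissible and $M(g)\le v(g)+C\omega$.

Letting $\omega\to0$ proves (22). Part (ii) follows on taking $g=0$. ∎

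**Proof of Corollary 1.** If $\delta<1/2$, choose $\beta$ with $\delta<\delta^*(\beta)$. The preceding proof gives strictly positive feasible weights, and by Lemma 4 the $\varphi_j$ span $\mathbb R^d$. So $0$ is an interior point with probability tending to 1.

If $\delta>1/2$, add small independent Gaussian vectors to the sample and apply the Wagner–Welzl bound from Section 1.2. Being an interior point is an open condition. Letting the perturbation vanish therefore bounds its probability by $\Pr(\mathrm{Bin}(N-1,\frac12)\ge q)$, which tends to 0. ∎

**Proof of Theorem 2.** The admissible set is weakly compact, so the minimax theorem gives $V(x)=v(f(x,\cdot))$. We work on the event that (1) is feasible, and may assume $EL>0$.

Fix $\omega>0$. By (L), $X$ has an $(\omega/EL)$-net with $e^{o(N)}$ points. Moving to the nearest net point changes $V$ by at most $b\omega$. It changes $V_N$ by at most $b\omega N^{-1}\sum_jL(\xi^j)/EL$, which has mean $b\omega$.

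At each net point, truncate $f$ to $[-K,K]$. For large $K$ this changes $V$ by at most $b\omega$. Chernoff's inequality gives

$$\Pr\Big(\frac1N\sum_j(|f(x,\xi^j)|-K)_+>\omega\Big)\le\exp\big(N(C_0e^{-K/C_0}-\omega/C_0)\big).$$

So for large fixed $K$, with probability tending to 1, truncation changes $V_N$ by at most $b\omega$ at every net point. Apply (22) to the truncated losses and let $\omega\to0$. This proves the uniform convergence.

Finally, $V(x_N)-\min_XV\le2\sup_X|V_N-V|$. ∎

**Proof of Proposition 2.** Part (i). Let $h_0=1,h_1,\dots$ be the orthonormal polynomials of degree at most $k$ for one coordinate, and let $B=\max_rEh_r^4$. We may take the components of $\psi$ to be the products $\prod_ih_{\alpha_i}(\xi_i)$ with $1\le\sum_i\alpha_i\le k$. Each has fourth moment at most $B^k$.

Let $P_i$ project onto the components with $\alpha_i>0$. Then $\sum_iP_i\preceq kI$, and by symmetry $\operatorname{rank}P_i\le kq/m$. The vector $(I-P_i)\psi$ does not depend on $\xi_i$. For $\|A\|\le1$, the Efron–Stein inequality therefore gives

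$$\begin{aligned}\operatorname{Var}(\psi^TA\psi)&\le E\sum_i\big(2\psi^TP_iA\psi-\psi^TP_iAP_i\psi\big)^2\le10k\,E\big[|\psi|^2\max_i|P_i\psi|^2\big]\\&\le10k\Big(E|\psi|^4\sum_iE|P_i\psi|^4\Big)^{1/2}\le10k^2B^kq^2/\sqrt m.\end{aligned}$$

This proves (Q).

For (S) we use the usual inductive proof of Bonami's inequality. Let $D=2B^{1/4}\sqrt k$. We claim that $\|P\|_4\le D^l\|P\|$ for every polynomial $P$ of degree at most $l\le k$, and argue by induction on the number of variables.

Write $P=Q_0+Z$ with $Z=\sum_{r\ge1}h_r(\xi_m)Q_r$, where no $Q_r$ involves $\xi_m$. For $r\ge1$ the degree of $Q_r$ is at most $l-1$, so $\|Z\|_4\le\frac12D^l\|Z\|$. Since $EQ_0^3Z=0$,

$$EP^4\le EQ_0^4+8EQ_0^2Z^2+3EZ^4\le\big(\|Q_0\|_4^2+4\|Z\|_4^2\big)^2\le D^{4l}\|P\|^4.$$

Hölder's inequality now gives $E|P|\ge D^{-2k}\|P\|$.

Part (ii). An isotropic log-concave vector in $\mathbb R^q$ has Poincaré constant at most $C\sqrt q$ (Lee and Vempala 2024). Hence $\operatorname{Var}(\psi^TA\psi)\le Cq^{3/2}$ for $\|A\|\le1$, which gives (Q). Its one-dimensional marginals of unit variance are log-concave and so have uniformly bounded fourth moments. Hölder's inequality gives (S). ∎
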